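# Low Precision Training Is Enough for Privacy and Generalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In low precision federated learning (FL), the server stores a high precision model and the clients see only stochastically rounded copies of it. The design was introduced to save computation and bandwidth, and it was observed to reduce overfitting. We prove that it also provides client-level differential privacy, with no noise added during training. The only requirements are bounded client messages and a Gaussian initialization that the server keeps secret. The network, the loss, the data and the local optimizer are arbitrary. For a model with $d$ parameters and a fixed training schedule, $N=\tilde O(\sqrt d)$ clients suffice to make the whole sequence of broadcasts $(\varepsilon,o(1/N))$-private. This dependence on $d$ is optimal among all accurate private algorithms. Earlier analyses of plain stochastic rounding give a failure probability of order $d/N$, which is never below $1/N$. Our bound is tight up to a logarithm, including its dependence on the number of rounds, and it fails if either the stochastic rounding or the high precision server is removed. As a consequence, low precision FedAvg converges to stationary points of the population risk with $O(\sqrt d)$ clients for fixed accuracy. We give a problem on which full precision FedAvg, under every stable tuning, needs $\Omega(d/\log d)$.

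## 1 Introduction

Federated learning [18] trains a shared model while each client keeps its data. Keeping data local does not by itself protect it, because the broadcast models can reveal what a client contributed. The standard remedy is to add noise in every round, which gives differential privacy (DP) [9, 19]. Clients are also short of memory and bandwidth. For this, Li et al. [14] proposed that clients train and communicate in low precision, using stochastic rounding, while the server aggregates in high precision. In their experiments, 8-bit training sometimes generalized better than 32-bit training. They attributed this to the limited expressiveness of low precision models, and their theory does not address it.

Counting models cannot explain much of this effect. There are $2^{Wd}$ models with $d$ weights of $W$ bits, so a counting bound needs more than $d$ samples. The randomness of rounding does not seem to help either. A rounded number takes one of two values, and a number on the grid is not randomized at all. For this reason, private quantizers add noise or change the rounding rule [1, 6, 25].

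In this paper, we show that ordinary stochastic rounding becomes private once it is paired with a high precision server. The low-order bits of the random initialization stay in the server and act as a secret offset. The offset is drawn once, and all later updates depend on it, so the clients might learn it and cancel it. With nearest rounding they can do so by binary search. We prove that with stochastic rounding no adaptive strategy can do so quickly. Our contributions are the following.

- We prove that the broadcasts are $(\varepsilon,\beta)$-DP when $\theta\,(\sqrt d+(d/\beta)^{1/3})\lesssim\varepsilon$, up to a factor $\log(2/\beta)$. Here $\theta\propto1/N$ is explicit and does not depend on $d$ (Theorem 1).
- We show that both terms are necessary (Theorem 2). Without rounding, with nearest rounding, or with a low precision server, $\beta$ exceeds $1/N$ for every $N\ge2$ (Proposition 1).
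- We deduce a generalization bound for arbitrary bounded losses, and convergence on the population risk for smooth nonconvex objectives (Theorem 3).
- We exhibit a problem on which low precision FedAvg learns and full precision FedAvg overfits, for $N=d^a$ and any $1/2<a<1$ (Theorem 4).

## 2 Related Work

**Low Precision Training.** Keeping a precise copy of rounded weights goes back at least to BinaryConnect [7]. SWALP [24] averages low precision iterates, and [14] brings averaging to FL. The theory in [14, 24] bounds the optimization error that rounding causes.

**Quantization and Privacy.** One line of work combines rounding with added noise [1, 12, 28]. Another designs quantizers with a wider output distribution [6, 25]. Privacy from the randomness of client updates has been studied under distributional assumptions [27], and privacy from random seeds has been studied empirically [11].

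The closest results concern the plain rounding rule. Wang and Başar [23] and Liu, Kawano and Cao [15] prove $(0,\beta)$-DP, where $\beta$ is the $\ell_1$ sensitivity divided by the grid gap. In our notation this gives $\beta\le d\theta$, which is of order $d/N$. Theorem 5.1 of [15] also injects Gaussian noise in the first few steps, to hide the initial state of a linear system. In our setting, private data enters adaptively in every round, after the only Gaussian draw has been made. To our knowledge, Theorem 1 is the first worst-case guarantee with $\beta=o(1/N)$ for training with plain stochastic rounding and no injected noise.

**Generalization.** It is known that DP and total variation stability imply generalization [3, 8], also for gradients [26]. Full-batch gradient descent can overfit in high dimension [2, 16]. Luo et al. [29] give PAC-Bayes bounds for a modified, floored gradient descent. Shin and Park [20] analyze GD and SGD with iterates stored on a grid, and find that rounding can worsen generalization. Their iterates have no high precision copy, which is the ingredient we use.

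## 3 Preliminary

### 3.1 Federated Learning and Privacy

There are $N$ clients with datasets $\mathcal D=(\mathcal D_1,\dots,\mathcal D_N)$. Two such tuples are *neighbors* if they differ in one client's entire dataset. An algorithm is $(\varepsilon,\beta)$-DP if its output laws $P,P'$ on any two neighbors satisfy
$$P(\mathcal E)\le e^\varepsilon P'(\mathcal E)+\beta\quad\text{for all events }\mathcal E .$$
As in [19], the server is trusted, and the output is the list of all broadcasts. One wants $\beta=o(1/N)$, since publishing a random client's data is already $(0,1/N)$-DP.

### 3.2 Stochastic Rounding

Let $h(z)=\max\{1-|z|,0\}$. Stochastic rounding with gap $\delta$ is defined by
$$\mathbb P\big(Q(x)=\delta y\big)=h(x/\delta-y),\qquad y\in\mathbb Z .$$
It is applied independently to each coordinate. Clipping to a finite range is post-processing, so we may analyze the unclipped values.

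Theorem 1 also allows the gap to vary across coordinates and rounds, provided it is at least $\delta$ and is determined by earlier broadcasts. This covers block floating point with exponents taken from the previous broadcast.

## 4 Method

We analyze an existing scheme, written in a form that contains its common variants.

### 4.1 Low Precision Local Training

In round $t$, the server sends one rounded model $\mathbf y_t=Q(\mathbf w_t)$ to a set $\mathcal S_t$ of $K$ clients. Client $k$ starts at $\mathbf x_0^k=\mathbf y_t$ and trains locally, for example by
$$\mathbf x^k_{e+1}=Q\big(\mathbf x^k_e-\eta\, g(\mathbf x^k_e;\mathcal D_k,\xi^k_e)\big),\qquad 0\le e<E, \tag{1}$$
where $g$ is a stochastic gradient with fresh randomness $\xi^k_e$. It returns a message $\mathbf m_t^k$, which is either its model $\mathbf x_E^k$ or its increment $\mathbf x_E^k-\mathbf y_t$.

### 4.2 High Precision Aggregation

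**Algorithm 1** Low precision FL with a high precision server

1. Draw $\mathbf w_0\sim\mathcal N(\boldsymbol\mu,\sigma^2I_d)$.
2. For $t=0,\dots,R-1$, broadcast $\mathbf y_t=Q(\mathbf w_t)$, collect the messages, and set
$$\mathbf w_{t+1}=\lambda_t\mathbf w_t+\frac{\gamma_t}{K}\sum_{k\in\mathcal S_t}\mathbf m_t^k. \tag{2}$$
3. Broadcast $\mathbf y_R=Q(\mathbf w_R)$.

Here $0<\lambda_t\le1$ and $\gamma_t\ge0$. With models as messages and $\gamma_t=1-\lambda_t$, this is the moving average in Algorithm 2 of [14], with equal client weights. With increments and $\lambda_t=1$, it is FedAvg with a server learning rate.

## 5 Theoretical Analysis

We first state the privacy guarantee, then show that it is tight, and finally apply it to generalization. All proofs are in the appendix.

### 5.1 Assumptions and Notations

**Assumption 1.** *The message $\mathbf m_t^k$ is a function of $\mathcal D_k$, of $\mathbf y_0,\dots,\mathbf y_t$, and of a random seed. It satisfies $\|\mathbf m_t^k\|_\infty\le M$.*

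In a $W$-bit fixed point format this holds automatically with $M=2^W\delta$. Clients may keep state, quantize activations, take any number of steps, or act maliciously.

**Assumption 2.** *The parameters $\boldsymbol\mu,\sigma,\lambda_t,\gamma_t,\mathcal S_t$ are fixed in advance. The initialization, the server's rounding coins, the clients' seeds and the data are independent. The server releases only $\mathbf y_0,\dots,\mathbf y_R$.*

**Exposure.** Let $\Lambda_t=\prod_{r<t}\lambda_r$, and define
$$H=\frac1\sigma+\frac1\delta\sum_{t=0}^R\Lambda_t,\qquad \Delta=\frac{2M}K\max_k\sum_{t<R:\,k\in\mathcal S_t}\frac{\gamma_t}{\Lambda_{t+1}},\qquad \theta=H\Delta .$$
The quantity $\Delta$ is the total influence of one client on one weight. We will see that $1/H$ is the scale to which the initialization can be located. For $K=N$, $\sigma\ge\delta$ and $M=m\delta$, direct summation gives the following bounds.

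| Server rule | Upper bound on $N\theta$ |
|---|---|
| Increments with rate $\gamma$ | $2m\gamma R(R+2)$ |
| Running mean, $\lambda_t=\frac{t+1}{t+2}$ | $2mR\,(2+\log(R+1))$ |
| Moving average with constant $\lambda$ | $4m\lambda^{-R}/(1-\lambda)$ |

### 5.2 Privacy Analysis: Upper Bound

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with a universal constant $C$.*

*(a) The laws of $(\mathbf y_0,\dots,\mathbf y_R)$ on neighboring inputs are within total variation distance $\nu:=C\theta\sqrt d$.*

*(b) For $0<2\beta\le\varepsilon\le1$, Algorithm 1 is $(\varepsilon,\beta)$-DP whenever*
$$C\,\theta\left(\sqrt{d\log\frac2\beta}+\Big(\frac d\beta\Big)^{1/3}\log\frac2\beta\right)\le\varepsilon. \tag{3}$$

Suppose that $\theta\le B/N$ with $B\ge1$, and take $\beta=1/(N\log N)$. Then (3) holds as soon as
$$N\ \gtrsim\ (B/\varepsilon)^{3/2}\sqrt d\,\log^2N .$$

No algorithm can improve the power of $d$. To see this, take $R=1$, $\lambda_0=\gamma_0=1$, $\boldsymbol\mu=0$, $\sigma=\delta=1/20$, and messages in $\{\pm1\}^d$. Then $B=120$, and $\mathbf y_1$ estimates the mean message with average error at most $1/10$ per coordinate. Every $(1,o(1/N))$-DP algorithm with this accuracy needs $N=\tilde\Omega(\sqrt d)$ [4]; see also [21].

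**Remark 1.** A model of higher precision can be released. Append $R$ rounds with $\lambda_t=1$ and $\gamma_t=0$, and average their broadcasts. This at most doubles $\theta$, and it estimates $\mathbf w_R$ without bias, with variance at most $\delta^2/(4R)$ per weight.

**Remark 2.** The server needs only $\log_2(Rd/\beta)+O(1)$ accurate bits below the grid gap. Stochastic rounding can be written as $\delta\lfloor x/\delta+\mathrm{Unif}[0,1)\rfloor$. An error of at most $\xi\delta$ in each stored weight therefore changes the law of the broadcasts by at most $(R+1)d\xi$ in total variation. This adds at most $4(R+1)d\xi$ to $\beta$.

### 5.3 Privacy Analysis: Lower Bounds

Throughout this subsection, $\sigma=\delta=M=1$, $\boldsymbol\mu=0$ and $K=N$.

**Theorem 2.** *For all $n\ge9$, $N\ge n^2$ and $d\ge1$, there is an instance of Algorithm 1 with $R=4n+1$, $\lambda_t=1$, $\gamma_t\le1$ and $\theta=\Theta(R^2/N)$ that has the following property. If it is $(1,\beta)$-DP with $\beta\le1/10$, then*
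$$\theta\big(\sqrt d+(d/\beta)^{1/3}\big)\le C'$$
*for a universal constant $C'$.*

So at $\varepsilon=1$, condition (3) is tight up to a factor $\log(2/\beta)$, jointly in $d$, $N$, $R$ and $\beta$. The next result shows that each part of the design is needed.

**Proposition 1.** *Let $R=1$ and $\lambda_0=\gamma_0=1$. Change Algorithm 1 in one of three ways: (a) broadcast without rounding; (b) round to the nearest grid point; (c) store only the rounded model in the server. In each case there are clients for which $(\varepsilon,\beta)$-DP, for any $\varepsilon$, forces $\beta\ge1-e^{-d/(2N)}$.*

*(d) For the unchanged moving average with constant $\lambda$ and any $R$, there are clients for which it forces $\beta\ge1-e^{-(1-\lambda)d/(2N)}-e^\varepsilon d\lambda^R$.*

The bound in (a)–(c) exceeds $1/N$ whenever $d\ge3$ and $N\ge2$. Case (c) separates two versions of the method in [14], whose Eq. (8) rounds the stored average while its Algorithm 2 does not. Case (d) shows that a constant moving average eventually forgets its secret. The running mean and the increment rule lose it only at a polynomial rate.

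### 5.4 Generalization and Convergence Analysis

**Assumption 3.** *The datasets $\mathcal D_k$ are independent. They need not be identically distributed.*

**Assumption 4.** *The stochastic gradients satisfy $\|g\|_\infty\le G/\sqrt d$. With $g_k(\mathbf w)=\mathbb E_\xi\, g(\mathbf w;\mathcal D_k,\xi)$, we have $\frac1N\sum_k\mathbb E_{\mathcal D_k}g_k(\mathbf w)=\nabla F(\mathbf w)$. The population risk $F$ is $L$-smooth and bounded below. If $E>1$, each $g_k$ is $L$-Lipschitz.*

**Theorem 3.** *Let Assumptions 1 to 3 hold.*

*(a) Let $\hat{\mathbf w}$ be any model computed from the broadcasts, let $\ell$ be any loss with values in $[0,1]$, and let $\mathcal D_k'$ be an independent copy of $\mathcal D_k$. Then $|\mathbb E\,\ell(\hat{\mathbf w};\mathcal D_k)-\mathbb E\,\ell(\hat{\mathbf w};\mathcal D'_k)|\le\nu$.*

*(b) Let Assumption 4 also hold. Use the local rule (1) on the grid $\delta\mathbb Z^d$, with increments as messages, $K=N$, $\lambda_t=1$ and $\sigma\ge\delta$. Put $r=\delta\sqrt d$, $\eta=r/G$, $\gamma_t=1/(L\eta E)$ and $F_0=\mathbb EF(\mathbf w_0)-\inf F$. Then $\theta\le 2R(R+2)G/(LrN)$, and*
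$$\frac1R\sum_{t<R}\mathbb E\|\nabla F(\mathbf y_t)\|^2\le\frac{4LF_0}R+8L^2E^2r^2+\frac{30G^2}N+48G^2\nu. \tag{4}$$

Treat $L,G,E,F_0$ as constants, let $N\ge\sqrt d$, and choose
$$\alpha=(\sqrt d/N)^{1/8},\qquad r=\alpha,\qquad R=\lceil\alpha^{-2}\rceil. \tag{5}$$
Then (4) is $O(\alpha^2)$, and no weight moves by more than $O(\alpha^{-3})$ grid gaps. By Theorem 1, the same run is $(\varepsilon,1/(N\log N))$-DP with $\varepsilon=O(\alpha^{1/3}\log^{4/3}N)$, once this is at most 1. If $N\ge d^a$ for a fixed $a>1/2$, both the error and $\varepsilon$ tend to zero as $N$ grows.

## 6 Versus Full Precision FedAvg

We now show that the conclusion of Theorem 3 fails without rounding. Let $d=2p$, and write $\mathbf w=(\mathbf u,\mathbf v)/\sqrt p$. Client $k$ holds one point $\mathbf z_k$, drawn uniformly from $\{\pm1\}^p$.

Let $\psi$ be the Huber function, with $\psi(0)=0$ and $\psi'(x)=\mathrm{clip}(x,-1,1)$. Let $\chi$ be the gate equal to $1$, $\frac12$ and $0$ on negative, zero and positive inputs. Define
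$$\ell(\mathbf w;\mathbf z)=\frac1p\sum_{j=1}^p\Big[\psi(v_j)-z_jv_j+\tau\,\chi(\langle\mathbf v,\mathbf z\rangle)\,\psi(u_j-1)\Big],\qquad\tau=\frac1{8(1+\log4N)}.$$
Here $\mathbf v$ is a hard router that can memorize examples, and $\mathbf u$ learns only from examples that have not been memorized. As in backpropagation, the gate has derivative zero.

By symmetry $\mathbb E\chi=\frac12$. The population risk is therefore $F=\frac1p\sum_j[\psi(v_j)+\frac\tau2\psi(u_j-1)]$, which is convex and 1-smooth. Assumption 4 holds with $L=1$, $G=3$ and $E=1$.

**Theorem 4.** *Let $N\ge2$ and $d\ge32N\log N$. With probability at least $1-1/N$ over the data, the following holds for full precision FedAvg with full participation. For every $E\ge1$, local rate $0<\eta\le1$, server rate $0<\gamma\le\max\{1,1/(\eta E)\}$, and initial $(\mathbf u,\mathbf v)\in[-\frac14,\frac14]^d$,*
$$\|\nabla F(\mathbf w_t)\|^2\ge\tau^2/16\quad\text{for all }t\ge0 .$$

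In full precision, a moving average is the case $\gamma=1-\lambda$, so it is covered.

Now take $N=d^a$ with $1/2<a<1$, the parameters (5), $E=1$, $\boldsymbol\mu=0$ and $\sigma=\delta$. The initial entries of $(\mathbf u,\mathbf v)$ have variance $\alpha^2/2$, so they all lie in $[-\frac14,\frac14]$ with probability tending to one. The low precision run has mean squared gradient $O(d^{-(2a-1)/8})$. With rounding switched off, the same run stays at $\Omega(1/\log^2d)$ forever, and so does every other tuning in Theorem 4.

## 7 Conclusion

Stochastic rounding and a high precision server together give client-level differential privacy, although neither does alone. The number of clients required has the optimal dependence on the model size, and our condition is tight up to a logarithm. The same mechanism limits overfitting, and it can reduce the number of clients needed for learning almost quadratically.

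## References

[1] N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. *NeurIPS*, 2018.

[2] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[4] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[5] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[6] W.-N. Chen, A. Özgür, P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022.

[7] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. *NeurIPS*, 2015.

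[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

[11] S. Hyland, S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919.

[12] N. Kalinin, R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320.

[13] S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 1961.

[14] Z. Li, Y. Li, B. Lin, Z. Jin, W. Zhang. Low precision local training is enough for federated learning. *NeurIPS*, 2024.

[15] L. Liu, Y. Kawano, M. Cao. Design of stochastic quantizers for privacy preservation. arXiv:2403.03048.

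[16] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

[17] X. Lyu. Composition theorems for interactive differential privacy. *NeurIPS*, 2022.

[18] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[19] B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. *ICLR*, 2018.

[20] J. Shin, S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.

[21] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

[22] S. Vadhan, T. Wang. Concurrent composition of differential privacy. *TCC*, 2021.

[23] Y. Wang, T. Başar. Quantization enabled privacy protection in decentralized stochastic optimization. *IEEE Trans. Automatic Control*, 2023.

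[24] G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson, C. De Sa. SWALP: Stochastic weight averaging in low precision training. *ICML*, 2019.

[25] Y. Youn, Z. Hu, J. Ziani, J. Abernethy. Randomized quantization is all you need for differential privacy in federated learning. arXiv:2306.11913.

[26] Y. Zhou, X. Chen, M. Hong, Z. S. Wu, A. Banerjee. Private stochastic non-convex optimization: Adaptive algorithms and tighter generalization bounds. arXiv:2006.13501.

[27] Differentially private federated learning without noise addition: When is it possible? arXiv:2405.04551.

[28] Rounding suffices: Gaussian noise discretization and sampling for private federated learning. arXiv:2612.45655.

[29] X. Luo, B. Luo, J. Li. Generalization bounds for gradient methods via discrete and continuous prior. *NeurIPS*, 2022.

---

The appendix is organized as follows.

- Section A proves Theorem 1.
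- Section B proves Theorem 2 and Proposition 1.
- Sections C and D prove Theorems 3 and 4.
- Section E states the limitations.

## A Proof of Theorem 1

Fix neighbors $\mathcal D,\mathcal D'$. Both conclusions are preserved under mixtures, so we also fix the clients' seeds. Put $\mathbf U=\mathbf w_0-\boldsymbol\mu$. Unrolling (2) gives
$$\mathbf w_t=\Lambda_t(\mathbf U+\mathbf a_t),\qquad\mathbf a_t=\boldsymbol\mu+\sum_{r<t}\frac{\gamma_r}{K\Lambda_{r+1}}\sum_{k\in\mathcal S_r}\mathbf m_r^k .$$
The vector $\mathbf a_t$ is a function of the earlier broadcasts. Let $\mathbf a'_t$ be the corresponding function under $\mathcal D'$. On the same broadcasts only one client's messages differ, so $\|\mathbf a_t-\mathbf a'_t\|_\infty\le\Delta$. We first study one coordinate.

**The scalar game.** Let $U$ have the $\mathcal N(0,\sigma^2)$ density $\varphi$, and put $b_t=\Lambda_t/\delta$. At each time $t=0,\dots,R$, a *strategy* chooses a triple $(c_t,a_t,a'_t)$ as a function of the earlier outputs $y_0,\dots,y_{t-1}\in\mathbb Z$. The triple must satisfy
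$$0<c_t\le b_t,\qquad|a_t-a'_t|\le\Delta .$$
In the algorithm, $c_t$ is $\Lambda_t$ divided by the current gap. Write $z_t(u)=c_t(u+a_t)-y_t$. Under $P$, the output $Y_t$ equals $y_t$ with probability $h(z_t(U))$, given $U$ and the past. Thus $Y=(Y_0,\dots,Y_R)$ has mass function
$$p(y)=\int\varphi(u)\prod_{t=0}^Rh(z_t(u))\,du .$$
Define $P'$ and $p'$ in the same way using $a'_t$.

**Notations.** The privacy loss is $X=\log(p(Y)/p'(Y))\in[-\infty,\infty]$. Expectations are under $P$. Almost surely $|z_t(U)|<1$, and we set
$$V_t=\frac{c_t}{h(z_t(U))},\qquad A_\pm=\sum_t\frac{c_t}{1\pm z_t(U)} .$$
The variable $V_t$ is large when round $t$ produces an unlikely output. Lemma 1 gives it a quadratic tail. Lemmas 2 and 3 improve this to a cubic tail after averaging over the hidden $U$. The reason for the improvement is that $U$ can only be pinned down by unlikely outputs on both sides of it.

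**Lemma 1.** *For every strategy and $v>0$,*
$$\mathbb E[V_t\mid U,Y_{<t}]\le2b_t\qquad\text{and}\qquad P(V_t\ge v)\le\frac{2b_tH}{v^2}.$$

*Proof.* Given $U$ and the past, at most two outputs are possible, and each contributes $c_t$ to the expectation. This proves the first bound.

Fix a history $y_{<t}$, and let $f(u)=\varphi(u)\prod_{r<t}h(z_r(u))$. The function $\omega(u)=P(V_t\ge v\mid U=u,\,y_{<t})$ has period $1/c_t$. Its integral over one period is
$$\frac1{c_t}\int h(z)\,\mathbf 1\{h(z)\le c_t/v\}\,dz\le\frac{c_t}{v^2}.$$
On an interval $I$ of length $1/c_t$ we have $\sup_If\le c_t\int_If+\int_I|f'|$. Summing over such intervals,
$$\int f\omega\le\frac{b_t}{v^2}\Big(b_t\int f+\int|f'|\Big). \tag{6}$$

Now sum (6) over all histories. The integrals $\int f$ sum to 1. For the derivatives, use the product rule together with $\sum_yh(x-y)=1$ and $\sum_y|h'(x-y)|=2$ for almost every $x$. Summing over the latest output first, we obtain
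$$\sum_{y_{<t}}|f'(u)|\le|\varphi'(u)|+2\varphi(u)\sum_{r<t}b_r\quad\text{for almost every }u.$$
Since $\int|\varphi'|\le1/\sigma$, the total is at most $b_tv^{-2}\big(b_t+1/\sigma+2\sum_{r<t}b_r\big)\le2b_tH/v^2$. □

**Lemma 2.** *For all $x>0$, $P(\min\{A_+,A_-\}>x)\le(8H/x)^3$.*

*Proof.* We may assume $x>8H$. Put $v=x/4$, so $v>2H$. Call round $t$ *large* if $V_t\ge v$.

For $r<t$, apply the second bound of Lemma 1 to round $r$. Apply the first bound and Markov's inequality to round $t$. The probability that at least two rounds are large is then at most
$$\sum_{r<t}\frac{2b_rH}{v^2}\cdot\frac{2b_t}v\le2(H/v)^3 .$$

Let $T=\sum_t(V_t/v)\mathbf 1\{V_t<v\}$. Its terms lie in $[0,1]$ and have conditional means at most $2b_t/v$. Hence $\mathbb Ee^{sT}\le\exp(2(e^s-1)H/v)$ for $s\ge0$. Taking $e^s=3v/(2H)$ gives
$$P(T\ge3)\le\big(2eH/(3v)\big)^3\le6(H/v)^3 .$$

Suppose that neither event occurs. Each round contributes at most $V_t$ to each of $A_+$ and $A_-$, so the rounds that are not large contribute at most $3v$. The one possible large round contributes at most $c_t\le v$ to one of the two sums. Therefore $\min\{A_+,A_-\}\le4v=x$. The failure probability is at most $8(H/v)^3=(8H/x)^3$. □

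**Lemma 3.** *Let $J=\mathbb E[\sum_tV_t\mid Y]$. For all $x>0$, $P(J>x)\le(180H/x)^3$.*

*Proof.* We use a classical fact [13]; see also [5, Lemma 5.3]. If $q$ is log-concave and integrable on $(0,\infty)$, then its moments $m_i=\int\xi^iq(\xi)\,d\xi$ satisfy $m_0m_2\le2m_1^2$.

Condition on $Y$, and write a bar for the conditional expectation. The posterior density of $U$ is proportional to $f=\varphi\prod_th(z_t)$, a product of log-concave functions.

*Step 1: $A_\pm$ is usually comparable to $\bar A_\pm$.* Let $\xi_t=1+z_t(U)$. On $(0,2)$, the function $h(\xi-1)/\xi=\min\{1,(2-\xi)/\xi\}$ is log-concave. So $\xi_t$ has a posterior density proportional to $\xi q(\xi)$ with $q$ log-concave. It follows that
$$\mathbb E[1/\xi_t\mid Y]\cdot\bar\xi_t=\frac{m_0m_2}{m_1^2}\le2 .$$
Put $A_0=\sum_tc_t/\bar\xi_t$, so that $\bar A_+\le2A_0$. By Cauchy–Schwarz, $A_0^2\le A_+\sum_tc_t\xi_t/\bar\xi_t^2$. Hence $\mathbb E[1/A_+\mid Y]\le1/A_0\le2/\bar A_+$, and Markov's inequality gives $P(A_+<\bar A_+/8\mid Y)\le1/4$.

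The same holds for $A_-$ by reflection. With conditional probability at least $1/2$, we thus have both $A_\pm\ge\bar A_\pm/8$. By Lemma 2,
$$P(\min\{\bar A_+,\bar A_-\}>x)\le2(64H/x)^3. \tag{7}$$

*Step 2: the two sides balance.* The function $f$ is Lipschitz and has compact support, so $\int f'=0$. Dividing by $\int f$ gives
$$\mathbb E\Big[-\frac U{\sigma^2}+\sum_{t:\,z_t<0}\frac{c_t}{1+z_t}-\sum_{t:\,z_t>0}\frac{c_t}{1-z_t}\ \Big|\ Y\Big]=0 .$$
The two sums fall short of $A_+$ and $A_-$, respectively, by amounts in $[0,H]$. Therefore $|\bar A_+-\bar A_-|\le Z$, where $Z=H+|\bar U|/\sigma^2$. By Jensen's inequality, $\|Z\|_{L^3}\le H+1.17/\sigma\le2.17H$.

*Step 3.* We have $J\le\bar A_++\bar A_-\le2\min\{\bar A_+,\bar A_-\}+Z$. Apply (7) at $0.49x$, and Markov's inequality to $Z^3$ at $0.02x$. This gives
$$P(J>x)\le\big(2\cdot130.7^3+108.5^3\big)(H/x)^3\le(180H/x)^3.\qquad\square$$

**Lemma 4.** *Let $\kappa=360\,\theta$. For every strategy and $0<x\le1$, the event $\{|X|>x\}$ has probability at most $2(\kappa/x)^3$ under both $P$ and $P'$. Moreover, $\mathbb E[X^2\mathbf 1\{|X|\le1\}]\le5\kappa^2$.*

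*Proof.* The function $h$ is 1-Lipschitz. Replacing $a_t$ by $a_t'$ therefore multiplies a positive factor $h(z_t(u))$ by at least $(1-\Delta V_t)_+$. Thus
$$e^{-X}\ge\mathbb E\Big[\prod_t(1-\Delta V_t)_+\ \Big|\ Y\Big]\ge1-\Delta J .$$
If $X>x$, then $\Delta J>1-e^{-x}\ge x/2$. Lemma 3 gives $P(X>x)\le(\kappa/x)^3$. Exchanging $a$ and $a'$ gives $P'(X<-x)\le(\kappa/x)^3$.

Since $p'\le p$ on $\{X>x\}$ and $p\le p'$ on $\{X<-x\}$, each bound holds under both measures. Finally, the truncated second moment is at most
$$\int_0^\infty2x\min\{1,2\kappa^3/x^3\}\,dx=3\cdot2^{2/3}\kappa^2\le5\kappa^2.\qquad\square$$

We return to $d$ coordinates. The broadcasts determine all the triples, so the probability of a full transcript is a product of $d$ integrals of the form $p(y)$. The total privacy loss is therefore $\sum_jX_j$, where $X_j$ is computed from the triples and outputs of coordinate $j$.

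The $X_j$ are dependent, because a message can use every coordinate. The next lemma handles this, in the spirit of concurrent composition [17, 22].

**Lemma 5.** *For bounded functions $\Psi_1,\dots,\Psi_d\ge0$,*
$$\prod_j\inf\mathbb E\Psi_j(X)\ \le\ \mathbb E\prod_j\Psi_j(X_j)\ \le\ \prod_j\sup\mathbb E\Psi_j(X),$$
*where the infima and suprema range over strategies in the scalar game.*

*Proof.* Let $\pi_{t,j}$ be the record of triples and outputs of coordinate $j$ before round $t$. For fixed past broadcasts, the likelihood of $\mathbf U$ factors over the coordinates. Given the past, the next $d$ outputs are therefore independent. Each has the law it would have in the scalar game with the same record and the same current triple.

Let $\Phi_j(\pi)$ be the supremum of $\mathbb E[\Psi_j(X)\mid\pi]$ over all ways of continuing the scalar game from the record $\pi$. A continuation can be chosen separately after each output, so
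$$\mathbb E[\Phi_j(\pi_{t+1,j})\mid\text{past}]\le\Phi_j(\pi_{t,j}).$$
By conditional independence, $\prod_j\Phi_j(\pi_{t,j})$ is a supermartingale. It starts at the right-hand side of the claim and ends at $\prod_j\Psi_j(X_j)$. Using infima gives a submartingale, and hence the lower bound. □

*Proof of Theorem 1(a).* We show that the distance is at most $3\kappa\sqrt d$, so we may assume $\kappa\le1/2$. Let $\mathcal G=\{|X|\le1\}$ and $\Psi(X)=e^{-X/2}\mathbf 1_{\mathcal G}$. On $\mathcal G$ we have $|1-e^{-X/2}|\le0.65|X|$. By Lemma 4,
$$\mathbb E\Psi(X)=\frac{P(\mathcal G)+P'(\mathcal G)}2-\frac12\mathbb E\big[(1-e^{-X/2})^2\mathbf 1_{\mathcal G}\big]\ge1-2\kappa^3-2\kappa^2\ge1-4\kappa^2 .$$
By Lemma 5, the Hellinger affinity $\mathcal A=\mathbb E\exp(-\frac12\sum_jX_j)$ of the two transcript laws is at least $1-4d\kappa^2$. Their total variation distance is at most $\sqrt{2(1-\mathcal A)}\le3\kappa\sqrt d$. □

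*Proof of Theorem 1(b).* We use a truncated form of the moment method of [10]. Let $s=2\log(2/\beta)/\varepsilon\ge1$, $\mathcal G=\{|X|\le1/s\}$ and $\Psi(X)=e^{sX}\mathbf 1_{\mathcal G}$.

Apply the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, to both $sX$ and $-X$. On $\mathcal G$ this gives
$$e^{sX}\le1+s(1-e^{-X})+2s^2X^2 .$$
Also $\mathbb E[(1-e^{-X})\mathbf 1_{\mathcal G}]=P(\mathcal G)-P'(\mathcal G)\le P'(\mathcal G^c)$. Lemma 4 then yields
$$\mathbb E\Psi(X)\le1+2s(s\kappa)^3+10s^2\kappa^2 .$$

Lemma 5, with all but one function equal to 1, shows that $P(|X_j|>1/s)\le2(s\kappa)^3$ for each $j$. A union bound, Markov's inequality and Lemma 5 now give
$$P\Big(\sum_jX_j>\varepsilon\Big)\le2d(s\kappa)^3+\exp\Big(s\big[-\varepsilon+2d(s\kappa)^3+10ds\kappa^2\big]\Big).$$
With $C=3240$, condition (3) implies $2d(s\kappa)^3\le\beta/2\le\varepsilon/4$ and $10ds\kappa^2\le\varepsilon/4$. The right-hand side is then at most $\beta/2+e^{-s\varepsilon/2}=\beta$. For every event $\mathcal E$,
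$$P(\mathcal E)\le e^\varepsilon P'(\mathcal E)+P\Big(\sum_jX_j>\varepsilon\Big)\le e^\varepsilon P'(\mathcal E)+\beta.\qquad\square$$

## B Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The clients treat the coordinates separately, so the coordinates are independent and identically distributed. Call a coordinate *active* if $y_0=0$. This has probability $\int\varphi h\ge\varphi(1)\ge1/5$, and it implies $|w_0|<1$. All messages on inactive coordinates are zero. Set $\gamma_0=0$ and $\zeta=n/N\le1/n$. Below, $c$ denotes a positive universal constant that may change.

**Localization.** For $t=1,\dots,n$, let $\gamma_t=2/(t+2)$, and let every client send $-y_t$. Then $|w_t|<1$ throughout, so the messages lie in $\{-1,0,1\}$.

Let $v_t=\mathbb E[w_t^2\mid\text{active}]$. Since $\mathrm{Var}(y_t\mid w_t)\le|w_t|$,
$$v_{t+1}\le(1-\gamma_t)^2v_t+\gamma_t^2\sqrt{v_t}.$$
By induction, $v_t\le16/(t+2)^2$. The base case is $v_1\le1$. With $s=t+2\ge3$, the inductive step is $(s^2-3s+4)(s+1)^2\le s^4$, which is equivalent to $5s+4\le s^3+s^2$.

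So $|w_{n+1}|\le8/n$ with conditional probability at least $3/4$. Cover $[-8/n,8/n]$ by at most $49/(n\zeta)$ intervals of length $\zeta/3$, with left endpoints in $[-8/n,8/n]$. One of them, $I$, satisfies $\mathbb P(\text{active},\,w_{n+1}\in I)\ge c\,n\zeta$.

In round $n+1$, all clients send a common sign. Choose this sign and $\gamma_{n+1}\le9/n$ so that $I$ is translated to $[-2\zeta/3,-\zeta/3]$. Call the resulting weight $x$. Then $\mathbb E[|x|\mid\text{active}]\le13/n$.

**Observation.** There follow three blocks of $n$ broadcasts. In the first and third, $\gamma_t=0$. In the second, $\gamma_t=1$. There client 1 sends $1$ under $\mathcal D$ and $0$ under $\mathcal D'$, and all other clients send $0$.

The weight is $x$ in the first block. In the third block it is $x+\zeta$ under $\mathcal D$ and $x$ under $\mathcal D'$. We have $R=4n+1$, $H=4n+3$ and $2n/N\le\Delta\le2(2n+1)/N$. Hence $\theta=\Theta(n\zeta)=\Theta(R^2/N)$.

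**The cubic term.** Consider the event that some active coordinate shows a $-1$ in the first block and a $+1$ in the third. Under $\mathcal D'$ this needs both $x<0$ and $x>0$, so it has probability zero. Under $\mathcal D$, each coordinate produces it with probability at least
$$c\,n\zeta\,\big(1-(1-\zeta/3)^n\big)^2\ge c\,(n\zeta)^3 .$$
Thus $\beta\ge1-\exp(-cd(n\zeta)^3)$. For $\beta\le1/10$ this gives $d\theta^3=O(\beta)$.

**The square root term.** Let $Z$ be the sum, over active coordinates, of the third block's outputs minus the first block's outputs. Its mean is $0$ under $\mathcal D'$ and at least $dn\zeta/5$ under $\mathcal D$. Under either input, each coordinate's contribution has second moment at most
$$(n\zeta)^2+n\,\mathbb E\big[2|x|+\zeta\mid\text{active}\big]\le28 .$$
By Chebyshev's inequality, the test $Z>dn\zeta/10$ has both error probabilities at most $2800/(d(n\zeta)^2)$. If this were at most $1/10$, privacy would give $0.9\le0.1e+0.1$, which is false. Hence $\theta\sqrt d=O(1)$. □

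*Proof of Proposition 1.* Let all messages be zero, except that under $\mathcal D$ client 1 sends the all-ones vector in the last round.

In (a)–(c), the event $\{\mathbf y_1\ne\mathbf y_0\}$ is impossible under $\mathcal D'$, so $\beta$ is at least its probability under $\mathcal D$. In (a), that probability is 1. In (b), a coordinate changes when $w_0\bmod1$ lies in a certain interval of length $1/N$. By unimodality, the density of $w_0\bmod1$ is at least $1-\varphi(0)>1/2$. In (c), $y_1=Q(y_0+1/N)$ differs from $y_0$ with probability $1/N$. Independence of the coordinates gives the bound.

In (d), use the event $\{\mathbf y_R\ne0\}$. Under $\mathcal D'$, each weight is $\lambda^Rw_0$, so the event has probability at most $d\lambda^R$. Under $\mathcal D$, each weight is at least $(1-\lambda)/N$ with probability $1/2$. The event then has probability at least $1-e^{-(1-\lambda)d/(2N)}$. □

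## C Proof of Theorem 3

*(a)* This is the standard replacement argument [3]. Let $\hat{\mathbf w}'$ be the model trained with $\mathcal D'_k$ in place of $\mathcal D_k$. Condition on all the datasets and apply Theorem 1(a). This gives $|\mathbb E\ell(\hat{\mathbf w};\mathcal D_k)-\mathbb E\ell(\hat{\mathbf w}';\mathcal D_k)|\le\nu$. The pair $(\hat{\mathbf w}',\mathcal D_k)$ has the same law as $(\hat{\mathbf w},\mathcal D_k')$, which proves the claim.

*(b)* Since $\eta\|g\|_\infty\le\delta$, each local step moves each weight by at most $\delta$. So $M=E\delta$, and the bound on $\theta$ follows from the table in Section 5.1.

Write $\mathbf w_{t+1}=\mathbf w_t-\mathbf q_t/L$, where
$$\mathbf q_t=\frac1{NE}\sum_k\sum_{e<E}\frac{\mathbf x_e^k-\mathbf x_{e+1}^k}\eta .$$
By smoothness,
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac1{2L}\|\nabla F(\mathbf w_t)\|^2+\frac1{2L}\|\mathbf q_t-\nabla F(\mathbf w_t)\|^2. \tag{8}$$
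We split $\mathbf q_t-\nabla F(\mathbf w_t)$ into three parts.

*Local noise.* Each summand of $\mathbf q_t$ has norm at most $r/\eta=G$ and conditional mean $g_k(\mathbf x_e^k)$. The centered summands are orthogonal. Their average therefore has second moment at most $G^2/(NE)$.

*Displacement.* We have $\|\mathbf x_e^k-\mathbf y_t\|\le(E-1)r$ for $e<E$, and $\|\mathbf y_t-\mathbf w_t\|\le r$. Hence
$$\Big\|\frac1{NE}\sum_{k,e}\big(g_k(\mathbf x_e^k)-g_k(\mathbf y_t)\big)+\nabla F(\mathbf y_t)-\nabla F(\mathbf w_t)\Big\|\le LEr .$$

*Sampling error.* The remaining part is $\frac1N\sum_k\mathbf e_k(\mathbf y_t)$, where $\mathbf e_k=g_k-\mathbb E_{\mathcal D_k}g_k$ has norm at most $2G$. Fix $k\ne l$. Let $\mathbf y'_t$ be the broadcast in a run where $\mathcal D_k$ is replaced by an independent copy.

The original $\mathcal D_k$ is independent of $(\mathbf y_t',\mathcal D_l)$, so $\mathbb E\langle\mathbf e_k(\mathbf y_t'),\mathbf e_l(\mathbf y_t')\rangle=0$. This inner product lies in $[-4G^2,4G^2]$. Applying Theorem 1(a) conditionally on the datasets gives $\mathbb E\langle\mathbf e_k(\mathbf y_t),\mathbf e_l(\mathbf y_t)\rangle\le8G^2\nu$. The sampling error thus has second moment at most $4G^2/N+8G^2\nu$.

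Combining the three parts,
$$\mathbb E\|\mathbf q_t-\nabla F(\mathbf w_t)\|^2\le3\big(L^2E^2r^2+5G^2/N+8G^2\nu\big).$$
Sum (8) over $t<R$, and use $\|\nabla F(\mathbf y_t)\|^2\le2\|\nabla F(\mathbf w_t)\|^2+2L^2r^2$. This proves (4). □

## D Proof of Theorem 4

Let $\bar{\mathbf z}=\frac1N\sum_k\mathbf z_k$. The quantity $N\langle\bar{\mathbf z},\mathbf z_k\rangle-p$ is a sum of $(N-1)p$ independent signs. By Hoeffding's inequality and a union bound,
$$\langle\bar{\mathbf z},\mathbf z_k\rangle\ge\frac p{2N}\quad\text{for all }k, \tag{9}$$
except with probability $Ne^{-p/(8N)}\le1/N$. Assume (9) from now on.

Put $q_e=(1-\eta)^e$, $\rho=1-q_E$ and $s=\gamma\rho$. Since $\rho\le\min\{1,\eta E\}$, we have $0<s\le1$.

**The router.** While $\mathbf v_t\in[-1,1]^p$, client $k$'s router after $e$ local steps is $q_e\mathbf v_t+(1-q_e)\mathbf z_k$. Hence $\mathbf v_{t+1}=(1-s)\mathbf v_t+s\bar{\mathbf z}$, which stays in the cube. The gate's input at local step $e$ is
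$$q_e\langle\mathbf v_t,\mathbf z_k\rangle+(1-q_e)p\ \ge\ (1-2q_e)p. \tag{10}$$

**Progress in one round.** By (10), the gate can be nonzero only when $q_e\ge1/2$. Each such step changes $u_j$ by at most $\tau\eta$. So one round changes the server's $u_j$ by at most
$$\gamma\tau\sum_{e<E}2\eta q_e=2\tau\gamma\rho=2\tau s .$$

**Memorization.** We have $\|\mathbf v_t-\bar{\mathbf z}\|_\infty\le2e^{-st}$. Once $st>\log4N$, (9) gives $\langle\mathbf v_t,\mathbf z_k\rangle>0$ for every $k$. The left-hand side of (10) is then positive at every local step, so all gates are zero and $\mathbf u$ never moves again.

At most $1+s^{-1}\log4N$ rounds come before this point. The total change in $u_j$ is therefore at most $2\tau(1+\log4N)=1/4$. Thus $u_j\le1/2$ for all $j$ and $t$, and
$$\|\nabla F(\mathbf w_t)\|^2\ge\frac1p\sum_j\Big(\frac\tau2\psi'(u_j-1)\Big)^2\ge\frac{\tau^2}{16}.\qquad\square$$

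## E Limitations

The results are theoretical, and the constants are not optimized. They give no numerical guarantee at the scale of the 80-client experiments in [14]. Theorems 3 and 4 concern overfitting to reused data; they do not show that rounding removes the drift caused by heterogeneous distributions.

The server must be trusted and must not release its unrounded state. Every trainable weight needs a secret Gaussian initialization. For a public pretrained model, this means one initial perturbation of about one grid gap. Uniform initialization is not covered. Nor is a block exponent computed from the current unrounded state, as in [14].

The optimality among all private algorithms concerns only the dependence on $d$. Adding Gaussian noise in every round gives a better dependence on $R$ and $\beta$, and Theorem 2 shows that plain rounding cannot match it there.
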